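\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{thru}{Theorem}

\newcommand\K{\mathbf{K}}
\newcommand\Kmin{\mathbf{K}_{\min}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\m{\mathbf{m}}
\newcommand\ch{\mathcal{H}}
\newcommand\BT{\{0,1\}}
\newcommand\lea{<^+}
\newcommand\gea{>^+}
\newcommand\lel{<^{\log}}
\newcommand\ksat{\textup{\textsc{k-Sat}}}

\title{Optimal Compression of \textsc{k-Sat} Solutions\\ under the Local Lemma Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider \ksat\ instances with $n$ variables in which each clause intersects at most $d\le 2^k/e-1$ others. We determine, to within $O(\log n)$ bits, the worst-case Kolmogorov complexity of the simplest solution as a function of $n$, $k$, and $d$, together with its dependence on the halting information of the instance. The key step is a sharp count: there are at least $(2^k-d-1)^{n/k}$ solutions, and this is attained whenever $k$ divides $n$. In terms of the number $m$ of clauses, the coefficient $2e$ of $m/2^k$ in Epstein's bound can be replaced by $1.961$, and for large $k$ it cannot be replaced by $1.854$.
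\end{abstract}

\section{Introduction}

This paper asks how far a solution of a \ksat\ instance can be compressed when the decompressor does not see the instance. An instance $\phi$ has $n$ variables and $m$ clauses of $k\ge3$ literals each. We say it has \emph{overlap at most $d$} if every clause shares a variable with at most $d$ other clauses, and we put
$$\alpha=(d+1)/2^k.$$
If $\alpha\le 1/e$, then $\phi$ is satisfiable by the Lov\'asz Local Lemma \cite{EL75}. Let $\Kmin(\phi)$ be the least prefix-free Kolmogorov complexity of a satisfying assignment. Epstein \cite[Theorem 4]{Eps22a} proved that for $\alpha\le1/e$,
\begin{equation}
\label{eq:epstein}
\Kmin(\phi)\lel \K(n)+2em/2^k+\I(\phi;\ch),
\end{equation}
where $\I(\phi;\ch)$ measures what the halting sequence knows about $\phi$ (see Section \ref{sec:tools}). He later gave a time-bounded version for uniformly generated instances with bounded variable occurrence, under a complexity assumption and with the same coefficient $2e$ \cite{Eps22b}. Neither result comes with a matching lower bound.

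We reduce both the second and the third term of (\ref{eq:epstein}). Theorem \ref{thr:upper} in Section \ref{sec:ksat} gives the following.

\begin{thru}
Let $\phi$ be a \ksat\ instance with $n$ variables, $m$ clauses, and overlap at most $d$, where $\alpha\le 1/e$. Put
$$\Lambda=\min\left\{1.961\,\frac{m}{2^k},\ \frac nk\log\frac1{1-\alpha}\right\}.$$
Then $\Kmin(\phi)\lel\K(n)+\Lambda+\I(\phi;\ch)$, and also
$$\Kmin(\phi)\le\Lambda+\min\{\I(\phi;\ch),\log(d+1)\}+O(\log n).$$
\end{thru}

The densest instances have $m=n(d+1)/k$. For these, with $\alpha$ near $1/e$, the middle term of (\ref{eq:epstein}) is about $2n/k$, while $\Lambda<0.662\,n/k$. The new bound in terms of $n$ is the best possible, for every clause width, every admissible overlap, and every amount of halting information above the error term. This is Corollary \ref{cor:exact} in Section \ref{sec:block}.

\begin{thru}
There is an absolute constant $c_0$ with the following property. Let $n\ge k\ge3$, $\alpha\le1/e$, and $c_0\log n\le i\le\infty$. Over the \ksat\ instances $\phi$ with $n$ variables, overlap at most $d$, and $\I(\phi;\ch)\le i$, the maximum of $\Kmin(\phi)$ is
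$$\frac nk\log\frac1{1-\alpha}+\min\{i,\log(d+1)\}\pm O(\log n).$$
\end{thru}

The range of $\alpha$ is asymptotically the best possible as well. Once $\alpha$ exceeds $1/e$ by a suitable $O(1/\sqrt k)$, and $n$ is large, there are satisfiable instances whose solutions cannot be compressed at all (Section \ref{sec:unique}). For a bound in terms of $m$ alone, we do not find the exact coefficient of $m/2^k$. We show that for large $k$ it lies between $1.854$ and $1.961$, compared with $2e\approx5.437$ in (\ref{eq:epstein}). The corresponding bounds for general $\alpha$ differ by $O(\alpha^3)$ (Section \ref{sec:fixed}).

Like \cite{Eps22a}, we obtain short descriptions from a lower bound on the probability of a solution. The new ingredient is an exact such bound, stated as Theorem \ref{thr:count} in Section \ref{sec:ksat}.

\begin{thru}
A \ksat\ instance with $n$ variables and overlap at most $d\le 2^k/e-1$ has at least $(2^k-d-1)^{n/k}$ satisfying assignments. Equality holds precisely when the variables split into blocks of size $k$ and the instance consists of $d+1$ clauses on each block.
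\end{thru}

The closest earlier count that we know is due to Wanless and Wood \cite[Theorem 18]{WW22}. They find $(2-2/k)^n$ solutions under a different hypothesis, that each variable is in at most $\frac{2^k}{k}(1-\frac1k)^{k-1}$ clauses. Our proof turns the constraints on gradually and integrates a logarithmic derivative. That device is used in the cluster expansion approach to the Local Lemma \cite{SS05,BFPS11} and in the occupancy method \cite{DJPR17}. We obtain a sharp result by estimating together all the clauses that contain a given variable. The estimate increases with the number of those clauses throughout the range $\alpha\le1/e$, and it is exact when that number is $d+1$.

\tableofcontents

\section{Tools}
\label{sec:tools}

We follow the notation of \cite{Eps22a}. Logarithms are binary unless written $\ln$. The indicator of an event $E$ is $[E]$. The relations $\lea f$ and $\gea f$ hide an additive constant, and $\lel f$ means $<f+O(\log(f+1))$. Implied constants depend only on the universal machine, unless subscripts indicate otherwise.

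We write $\K$ for prefix-free complexity and $\m$ for the universal semi-measure, so that $\K(x)=-\log\m(x)\pm O(1)$. The halting sequence is $\ch$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$.

A \ksat\ instance consists of a number $n\ge k\ge 3$ and a set of clauses. Each clause has $k$ literals on distinct variables among $x_1,\dots,x_n$. The overlap bound $d$ is a nonnegative integer. We write $P(\phi)$ for the fraction of $\BT^n$ that satisfies $\phi$.

For $0<\alpha\le1/e$, let $T=T(\alpha)$ be the solution of $Te^{-T}=\alpha$ in $(0,1]$, and define
$$c(\alpha)=e^{T}(1-T/2)\log e.$$
This function is increasing, and $c(1/e)=(e/2)\log e<1.961$.

The next two results are quoted in the form of \cite[Lemma 2 and Theorem 1]{Eps22a}.

\begin{lmm}[Conservation of information]
\label{lmm:cons}
If $f$ is partial computable and $f(a)$ is defined, then $\I(f(a);\ch)\lea\I(a;\ch)+\K(f)$.
\end{lmm}

\begin{thr}[\cite{Lev16,Eps19}]
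\label{thr:el}
Every finite nonempty set $S$ of strings satisfies
$$\min_{x\in S}\K(x)\lel-\log\sum_{x\in S}\m(x)+\I(S;\ch).$$
\end{thr}

The following theorem takes the place of the Local Lemma. Part (a) is the new inequality. Part (b) can also be derived from Shearer's theorem \cite{She85} and the classical tree bound on the cluster expansion (see \cite{SS05}). We prove it here because it takes only a few more lines.

\begin{thr}
\label{thr:lll}
Let $X_1,\dots,X_n$ be independent random variables. Let $E_1,\dots,E_m$ be events of probability at most $p$, where $E_j$ is determined by the variables indexed by a set $V_j$ of size at least $k$. Put $\Gamma_j=\{l:V_l\cap V_j\ne\emptyset\}$, which includes $j$. Suppose that $|\Gamma_j|\le D$ for all $j$, where $D\geq 1$ is real, and that $0<\alpha=Dp\le1/e$. Then
\begin{enumerate}
\item[(a)] $\Pr\left[\bigcap_j\overline{E_j}\right]\ge(1-\alpha)^{n/k}$, with strict inequality unless every index $v\in\{1,\dots,n\}$ lies in exactly $D$ of the sets $V_j$;
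\item[(b)] $\Pr\left[\bigcap_j\overline{E_j}\right]\ge2^{-c(\alpha)pm}$.
\end{enumerate}
\end{thr}

\begin{proof}
Let $M=\{1,\dots,m\}$. For $\tau\in[0,1]$ and $S\subseteq M$, define
$$Q_\tau(S)=\E\prod_{l\in S}(1-\tau[E_l]).$$
Then $Q_\tau(M)$ is a polynomial in $\tau$, with $Q_0(M)=1$ and $Q_1(M)=\Pr[\bigcap_j\overline{E_j}]$.

Fix $\tau\in(0,1)$ and write $Q=Q_\tau$. Every $Q(S)$ is positive. Put
$$y=T(\tau\alpha)\in(0,1),\qquad u=y/D,\qquad t=\tau p=ue^{-Du}.$$
The event $E_j$ is independent of the family of events indexed outside $\Gamma_j$. Dropping the factors indexed by $\Gamma_j$ therefore gives
\begin{equation}
\label{eq:drop}
\E\Big(\tau[E_j]\prod_{l\in S}(1-\tau[E_l])\Big)\le t\,Q(S\setminus\Gamma_j).
\end{equation}
Since $\prod(1-a_j)\ge1-\sum a_j$ for $a_j\in[0,1]$, it follows that for disjoint $S,J\subseteq M$,
\begin{equation}
\label{eq:add}
Q(S\cup J)\ge Q(S)-t\sum_{j\in J}Q(S\setminus\Gamma_j).
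\end{equation}

\emph{Adding one event.} We claim that
\begin{equation}
\label{eq:ratio}
Q(S\cup\{j\})\ge e^{-u}Q(S)\qquad\text{for all }j\notin S.
\end{equation}
This is the usual Local Lemma induction on $|S|$. The set $S\cap\Gamma_j$ has at most $D-1$ elements. Removing them one at a time and using the claim for smaller sets gives $Q(S\setminus\Gamma_j)\le e^{(D-1)u}Q(S)$, which is trivial when $S$ is empty. By (\ref{eq:add}) and $e^u\ge1+u$,
$$Q(S\cup\{j\})/Q(S)\ge1-te^{(D-1)u}=1-ue^{-u}\ge e^{-u}.$$

\emph{Adding a clique.} Define $\pi_j=t\,Q(M\setminus\Gamma_j)/Q(M)$. Differentiating $Q_\tau(M)$ and applying (\ref{eq:drop}) with $S=M\setminus\{j\}$ gives
\begin{equation}
\label{eq:deriv}
-\tau\frac{d}{d\tau}\ln Q_\tau(M)\le\sum_{j\in M}\pi_j.
\end{equation}
Call $J\subseteq M$ a \emph{clique} if $J\subseteq\Gamma_j$ for each $j\in J$. Let $J$ be a clique of size $s$, and let $S=M\setminus J$. For $j\in J$ we have $S\setminus\Gamma_j=M\setminus\Gamma_j$ and $|S\cap\Gamma_j|\le D-s$. So by (\ref{eq:ratio}),
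$$t\sum_{j\in J}Q(M\setminus\Gamma_j)\le ste^{(D-s)u}Q(S)=R_s\,Q(S),\qquad\text{where }R_s=sue^{-su}\le1/e.$$
Now (\ref{eq:add}) gives $Q(M)\ge(1-R_s)Q(S)$. Dividing the two estimates,
\begin{equation}
\label{eq:clique}
\sum_{j\in J}\pi_j\le\frac{R_s}{1-R_s}.
\end{equation}

\emph{Part (a).} For each index $v$, the set $J_v=\{j:v\in V_j\}$ is a clique of some size $s_v\le D$. The function $w\mapsto we^{-w}$ is strictly increasing on $[0,1]$, and $s_vu\le y<1$. Hence $R_{s_v}\le ye^{-y}=\tau\alpha$, with equality only if $s_v=D$. Each $j$ belongs to at least $k$ of the cliques $J_v$. By (\ref{eq:deriv}) and (\ref{eq:clique}),
$$-\frac{d}{d\tau}\ln Q_\tau(M)\le\frac1{k\tau}\sum_{v=1}^n\sum_{j\in J_v}\pi_j\le\frac nk\cdot\frac{\alpha}{1-\tau\alpha}.$$
Thus $\ln Q_\tau(M)-\frac nk\ln(1-\tau\alpha)$ is nondecreasing on $[0,1)$, and it is strictly increasing if some $s_v<D$. It vanishes at $\tau=0$. Letting $\tau\to1$ proves (a).

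\emph{Part (b).} Applying (\ref{eq:clique}) to $J=\{j\}$ gives $\pi_j\le u/(e^u-u)\le y/D$. From $\tau\alpha=ye^{-y}$ we get $d\tau/\tau=(1-y)\,dy/y$. With $T=T(\alpha)$, integration of (\ref{eq:deriv}) yields
$$-\ln Q_1(M)\le\frac mD\int_0^T(1-y)\,dy=\frac mD\left(T-\frac{T^2}2\right)=pm\,e^T\left(1-\frac T2\right),$$
because $1/D=p/\alpha=pe^T/T$.
\end{proof}

The next lemma passes from probability to complexity. Its first part is the argument of \cite{Eps22a}. Its second part uses a standard random hitting set, as in \cite{Adl78}.

\begin{lmm}
\label{lmm:compress}
Let $\phi$ be a satisfiable \ksat\ instance with $n$ variables and $m\ge1$ clauses. Then
\begin{enumerate}
\item[(a)] $\Kmin(\phi)\lel\K(n)-\log P(\phi)+\I(\phi;\ch)$;
\item[(b)] $\Kmin(\phi)\le-\log P(\phi)+\min\{\I(\phi;\ch),\log m\}+O(\log n)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $S$ be the set of solutions. Each $x\in S$ has $\K(x)\lea\K(n)+n$, so
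$$-\log\sum_{x\in S}\m(x)\lea\K(n)-\log P(\phi).$$
Lemma \ref{lmm:cons} gives $\I(S;\ch)\lea\I(\phi;\ch)$, and (a) follows from Theorem \ref{thr:el}.

There are fewer than $3^n$ possible clauses, so $j=\lceil\log m\rceil\le2n$. Also $\lambda=\lceil-\log P(\phi)\rceil\le n$. If $\I(\phi;\ch)\le\log m$, then the right side of (a) is $O(n)$, its error term is $O(\log n)$, and (b) holds.

Otherwise, consider all \ksat\ instances $\theta$ on $n$ variables with at most $2^j$ clauses and $P(\theta)\ge2^{-\lambda}$. There are at most $3^{n2^j}$ of them. A list of $2n2^{j+\lambda}$ independent uniform assignments misses the solutions of a given $\theta$ with probability at most $e^{-2n2^j}$. As $3<e^2$, some list of this length contains a solution of every such $\theta$. The first such list is computable from $(n,k,j,\lambda)$. A solution of $\phi$ is described by these parameters and a position in the list, which takes $\lambda+j+O(\log n)$ bits.
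\end{proof}

For lower bounds we change signs at random. Given $z\in\BT^n$, let $\phi^z$ be obtained from $\phi$ by negating all occurrences of each $x_v$ with $z_v=1$. This preserves the overlap and the number of solutions. For uniform $z$, any fixed assignment satisfies $\phi^z$ with probability $P(\phi)$.

\begin{lmm}
\label{lmm:shift}
\leavevmode
\begin{enumerate}
\item[(a)] For every string $w$, at least $7/8$ of all $z\in\BT^n$ satisfy $\I((w,z);\ch)\lea\K(w,n)$.
\item[(b)] For every satisfiable instance $\phi$ there is a $z$ with $\Kmin(\phi^z)\ge-\log P(\phi)-2$ and $\I(\phi^z;\ch)\lea\K(\phi)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Every $z$ has $\K(w,z)\lea\K(w,n)+n$. All but at most $2^{n-3}$ of them have $\K(z|\ch)\ge n-3$, and hence $\K(w,z|\ch)\gea n$. This proves (a).

For (b), let $s=\lfloor-\log P(\phi)\rfloor-1$. Fewer than $2^s$ assignments have complexity below $s$, so the probability that one of them satisfies $\phi^z$ is at most $1/2$. Choose $z$ for which none does and for which (a) holds with $w=\phi$. Then apply Lemma \ref{lmm:cons}.
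\end{proof}

\section{Examples}

We first prove the upper bounds for \ksat. Three families of instances then test the bound in terms of $n$, the bound in terms of $m$, and the hypothesis on the overlap. The last example applies Theorem \ref{thr:lll} to hypergraphs.

\subsection{\textsc{k-Sat}}
\label{sec:ksat}

Call an instance a \emph{block instance} if any two of its clauses have equal or disjoint sets of variables. These sets are its \emph{blocks}.

\begin{thr}
\label{thr:count}
Let $\phi$ be a \ksat\ instance with $n$ variables and overlap at most $d$, where $\alpha=(d+1)/2^k\le1/e$. Then $\phi$ has at least $(2^k-d-1)^{n/k}$ satisfying assignments. Equality holds if and only if $\phi$ is a block instance with $n/k$ blocks and $d+1$ clauses on each.
\end{thr}

\begin{proof}
Take a uniform assignment, and let $E_j$ be the event that it falsifies clause $j$. Theorem \ref{thr:lll}(a), with $p=2^{-k}$ and $D=d+1$, gives
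$$2^nP(\phi)\ge2^n(1-\alpha)^{n/k}=(2^k-d-1)^{n/k}.$$

Suppose equality holds. Then every variable occurs in exactly $d+1$ clauses. Let $x$ be any variable of a clause $C$. At most $d+1$ clauses meet $C$, counting $C$ itself, so these are exactly the clauses containing $x$. Thus a clause that meets $C$ contains all the variables of $C$, and $\phi$ has the stated form. Conversely, $d+1$ distinct clauses on a block exclude exactly $d+1$ of its $2^k$ assignments.
\end{proof}

\begin{thr}
\label{thr:upper}
Let $\phi$ be a \ksat\ instance with $n$ variables, $m$ clauses, and overlap at most $d$, where $\alpha=(d+1)/2^k\le1/e$. Put
$$\Lambda=\min\left\{c(\alpha)\frac m{2^k},\ \frac nk\log\frac1{1-\alpha}\right\}.$$
Then
\begin{align*}
\Kmin(\phi)&\lel\K(n)+\Lambda+\I(\phi;\ch),\\
\Kmin(\phi)&\le\Lambda+\min\{\I(\phi;\ch),\log(d+1)\}+O(\log n).
\end{align*}
\end{thr}

\begin{proof}
If $m=0$, take the assignment $0^n$. Otherwise, apply both parts of Theorem \ref{thr:lll} to the events in the previous proof to get $-\log P(\phi)\le\Lambda$. Each variable occurs in at most $d+1$ clauses, so $\log m\le\log(d+1)+\log n$. Both bounds now follow from Lemma \ref{lmm:compress}.
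\end{proof}

\subsection{\textsc{Block-k-Sat}}
\label{sec:block}

Block instances show that the two main terms of Theorem \ref{thr:upper} are needed simultaneously. Randomly signed blocks exclude most of the simple assignments, and one further block excludes the rest by naming them. To name them using little halting information, we list only an initial part of the simple assignments. Cutting an enumeration of simple strings in this way is a standard device of algorithmic statistics \cite{GTV01}.

\begin{thr}
\label{thr:lower}
Let $n\ge k\ge3$ and $\alpha=(d+1)/2^k\le1/e$, and let $i$ be an integer with $0\le i\le\log(d+1)$. There is a block instance $\phi$ of \ksat\ with $n$ variables and overlap at most $d$ such that
$$\I(\phi;\ch)\le i+O(\log n)\qquad\text{and}\qquad\Kmin(\phi)\gea\frac nk\log\frac1{1-\alpha}+i.$$
\end{thr}

\begin{proof}
The number $d$ may itself carry halting information, so we round it. Put
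$$h=\max\{0,k-\lceil\log n\rceil\},\qquad D'=2^h\lfloor(d+1)/2^h\rfloor,\qquad\alpha'=D'/2^k.$$
Then $0\le\alpha-\alpha'\le1/n$. Since $D'/2^h\le2n$ and $h\le n$, we have $\K(D')=O(\log n)$.

Divide the first $bk$ variables into $b=\lfloor n/k\rfloor$ consecutive blocks. Let $\theta$ be the instance on $n$ variables that has the lexicographically first $D'$ clauses on each of the first $b-1$ blocks. Then $P(\theta)=(1-\alpha')^{b-1}$, and so
$$\lambda=\lfloor-\log P(\theta)\rfloor\gea\frac nk\log\frac1{1-\alpha}.$$

Let $A=\{x\in\BT^n:\K(x)<\lambda+i-3\}$, so that $|A|<2^{\lambda+i-3}$. This set can be enumerated without repetition from $(n,\lambda,i)$. Put $r=\max\{0,\lambda-3\}$ and $a=\lfloor|A|/2^r\rfloor<2^i$. Let $A_1$ consist of the first $a2^r$ strings enumerated, and let $A_2=A\setminus A_1$. Then $|A_2|\le2^r-1<2^{\lambda-3}$. From the tuple $w=(n,k,D',i,a)$ one can compute $\theta$, $\lambda$, and the complete list $A_1$. Moreover $\K(w)\le i+O(\log n)$.

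Choose $z\in\BT^n$ uniformly. A fixed assignment satisfies $\theta^z$ with probability at most $2^{-\lambda}$. By the union bound, Markov's inequality, and Lemma \ref{lmm:shift}(a) respectively, each of the following holds with probability at least $7/8$.
\begin{enumerate}
\item No member of $A_2$ satisfies $\theta^z$.
\item At most $2^i$ members of $A_1$ satisfy $\theta^z$.
\item $\I((w,z);\ch)\le i+O(\log n)$.
\end{enumerate}
Fix $z$ with all three properties. For each $x\in A_1$ that satisfies $\theta^z$, add to $\theta^z$ the clause on block $b$ that $x$ falsifies. Call the result $\phi$.

Block $b$ receives at most $2^i\le d+1$ clauses, so $\phi$ has overlap at most $d$. No member of $A$ satisfies $\phi$, so $\Kmin(\phi)\ge\lambda+i-3$. Finally, a fixed partial computable function produces $\phi$ from $(w,z)$. Lemma \ref{lmm:cons} then gives $\I(\phi;\ch)\le i+O(\log n)$.
\end{proof}

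\begin{cor}
\label{cor:exact}
There is a constant $c_0$ such that the following holds for all $n\ge k\ge3$, all $d$ with $\alpha=(d+1)/2^k\le1/e$, and all $i$ with $c_0\log n\le i\le\infty$. Over the \ksat\ instances with $n$ variables, overlap at most $d$, and $\I(\phi;\ch)\le i$,
$$\max_\phi\Kmin(\phi)=\frac nk\log\frac1{1-\alpha}+\min\{i,\log(d+1)\}\pm O(\log n).$$
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thr:upper}. Choose $c_0$ so that the $O(\log n)$ term of Theorem \ref{thr:lower} is at most $c_0\log n$. The lower bound follows by applying that theorem to the integer $\lfloor\min\{i-c_0\log n,\log(d+1)\}\rfloor$.
\end{proof}

\subsection{\textsc{Fixed-Point-k-Sat}}
\label{sec:fixed}

Measured per clause, block instances are not the hardest. For $\alpha$ near $1/e$ they give the coefficient $e\log\frac e{e-1}\approx1.799$ of $m/2^k$. We get a larger coefficient from instances which say that a composition of maps has no fixed point. The construction rests on the fact that two different cycles of a map cannot share a point. The same fact underlies Wilson's cycle popping \cite{Wil96}, which Guo, Jerrum, and Liu \cite{GJL19} treat as an extremal instance of the Local Lemma. Define
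$$\beta(\alpha)=-\log\sum_{j=0}^\infty\frac{(-1)^j}{j!}(1-\alpha)^{\binom j2}.$$
The proof below shows that the sum is positive for $0<\alpha\le1/e$.

\begin{thr}
\label{thr:fixed}
Fix $0<\alpha\le1/e$ and $\epsilon>0$. For every sufficiently large $k$, there are \ksat\ instances $\phi$ with arbitrarily many clauses $m$ and with $n\le km$ variables, in which each clause intersects at most $\alpha2^k-1$ others, such that
$$\I(\phi;\ch)\le O(\log m)+O_{k,\alpha,\epsilon}(1)\qquad\text{and}\qquad\Kmin(\phi)\ge(\beta(\alpha)-\epsilon)\frac m{2^k}.$$
\end{thr}

\begin{proof}
Let $N=2^r$ be large. Let $L$ be the largest integer with $(1-1/N)^L\ge1-\alpha$, and let $k\ge rL$. Represent maps $F_1,\dots,F_L:\BT^r\to\BT^r$ by their tables, using $r$ Boolean variables for each entry. For each sequence $\gamma=(\gamma_1,\dots,\gamma_L)$ of points of $\BT^r$, with $\gamma_{L+1}=\gamma_1$, define the event
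$$E_\gamma:\quad F_l(\gamma_l)=\gamma_{l+1}\ \text{ for }l=1,\dots,L.$$
It prescribes the values of $rL$ variables, so its negation is a clause of width $rL$. Give $\gamma$ its own $k-rL$ new variables, and extend this clause by all $2^{k-rL}$ sign patterns on them. The extended clauses all hold exactly when $E_\gamma$ fails. Let $\theta$ consist of these clauses for all $\gamma$. It has $N^L2^{k-rL}=2^k$ clauses.

Clauses coming from $\gamma$ and $\gamma'$ intersect exactly when $\gamma_l=\gamma'_l$ for some $l$. So the number of clauses meeting a given one, itself included, is
$$\left(N^L-(N-1)^L\right)2^{k-rL}=\left(1-(1-1/N)^L\right)2^k\le\alpha2^k.$$

Suppose $\gamma\ne\gamma'$ agree in some position. Going around the cycle, we find $l$ with $\gamma_l=\gamma'_l$ and $\gamma_{l+1}\ne\gamma'_{l+1}$. Hence $E_\gamma$ and $E_{\gamma'}$ are disjoint. On the other hand, $j$ sequences that pairwise agree in no position give independent events, each of probability $N^{-L}$. There are $(N(N-1)\cdots(N-j+1))^L/j!$ such sets of $j$ sequences. By inclusion--exclusion,
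$$P(\theta)=\sum_{j=0}^N\frac{(-1)^j}{j!}\prod_{s=0}^{j-1}\left(1-\frac sN\right)^L,$$
which does not depend on $k$.

As $N\to\infty$, we have $(1-s/N)^L\to(1-\alpha)^s$ for each fixed $s$. The $j$th term is at most $1/j!$ in absolute value. So $P(\theta)$ converges to the sum in the definition of $\beta(\alpha)$. That sum is positive, since $P(\theta)\ge2^{-c(\alpha)}$ by Theorem \ref{thr:lll}(b).

Fix $N$ with $-\log P(\theta)\ge\beta(\alpha)-\epsilon/2$, and then take any $k\ge rL$. The union $\theta_q$ of $q$ copies of $\theta$ on disjoint variables has $m=q2^k$ clauses. It satisfies
$$-\log P(\theta_q)\ge(\beta(\alpha)-\epsilon/2)q\qquad\text{and}\qquad\K(\theta_q)\lea\K(q)+\K(\theta).$$
For $q\ge4/\epsilon$, Lemma \ref{lmm:shift}(b) supplies the required instance $\phi=\theta_q^z$.
\end{proof}

At $\alpha=1/e$ the alternating series equals $0.276538\ldots$, so $\beta(1/e)=1.8544\ldots$, while $c(1/e)=1.9608\ldots$. For the instances of Theorem \ref{thr:fixed}, the other terms of (\ref{eq:epstein}) grow only logarithmically in $m$. Hence (\ref{eq:epstein}) is true with $1.961$ in place of $2e$, and for large $k$ it is false with $1.854$.

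The two bounds are closer for small $\alpha$. Write $(j)_s=j(j-1)\cdots(j-s+1)$. Then
$$(1-\alpha)^{\binom j2}=1-\frac{(j)_2}2\alpha+\left(\frac{(j)_3}2+\frac{(j)_4}8\right)\alpha^2+O(j^6\alpha^3),$$
and $\sum_j(-1)^j(j)_s/j!=(-1)^s/e$. So the series is $e^{-1}(1-\alpha/2-3\alpha^2/8+O(\alpha^3))$. Also $T(\alpha)=\alpha+\alpha^2+O(\alpha^3)$. It follows that $\beta(\alpha)$ and $c(\alpha)$ are both
$$\left(1+\frac\alpha2+\frac{\alpha^2}2+O(\alpha^3)\right)\log e.$$

\subsection{\textsc{Unique-k-Sat}}
\label{sec:unique}

Let $\ell(k)$ be the largest $d$ such that every \ksat\ instance with overlap at most $d$ is satisfiable. Gebauer, Szab\'o, and Tardos \cite[Theorem 1.2]{GST16} proved that
$$\ell(k)=\left(1/e+O(1/\sqrt k)\right)2^k.$$
Just above this value, even a promise of satisfiability allows no compression. The proof uses a minimal unsatisfiable instance to force the value of a variable, an idea from \cite{KST93}. Matthews and Paturi \cite{MP10} constructed uniquely satisfiable instances at the analogous threshold for variable occurrences.

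\begin{thr}
\label{thr:unique}
For each $k\ge3$ and all sufficiently large $n$, there is a \ksat\ instance $\phi$ with $n$ variables, at most $n+O_k(1)$ clauses, and overlap at most $\ell(k)+3k$, such that $\I(\phi;\ch)\le O(\log n)+O_k(1)$ and $\phi$ has exactly one solution $\psi$. This solution has $\K(\psi)\ge n-2$.
\end{thr}

\begin{proof}
Take a minimal unsatisfiable instance $F$ with overlap at most $\ell(k)+1$, and a clause $C$ of $F$. Fix an assignment $a$ that satisfies $F\setminus\{C\}$. Every solution of $F\setminus\{C\}$ falsifies all the literals of $C$. Take $k-1$ disjoint copies of $F$, and add variables $y_1,\dots,y_{n'}$ to bring the total to $n$. The instance $\theta$ has three kinds of clauses.
\begin{enumerate}
\item The clauses of the copies, except that in copy $j$ one literal of $C$ is replaced by $y_j$.
\item The clauses $\overline y_{j-k+1}\vee\dots\vee\overline y_{j-1}\vee y_j$, for $k\le j\le n'$.
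\item For each variable $x$ of the copies, a clause made of the literal of $x$ that is true under $a$ and the negations of $k-1$ consecutive variables among $y_k,\dots,y_{n'}$. Different $x$ use disjoint runs, which is possible for large $n$.
\end{enumerate}
The first kind forces $y_1,\dots,y_{k-1}$ to be true. The second kind then forces every $y_j$ to be true, and the third forces each copy to take the assignment $a$. This assignment satisfies $\theta$, so $P(\theta)=2^{-n}$.

A clause of the first kind meets at most $\ell(k)+1$, $k-1$, and $k$ other clauses of the three kinds, respectively. For the second kind the counts are $k-1$, $2k-2$, and $2$. For the third kind they are $\ell(k)+2$, $2k-2$, and $0$. Each total is at most $\ell(k)+3k$.

The instance $\theta$ has at most $n+O_k(1)$ clauses, and $\K(\theta)\le\K(n)+O_k(1)$. Lemma \ref{lmm:shift}(b) completes the proof.
\end{proof}

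\subsection{\textsc{Hypergraph-Coloring}}

A $2$-coloring of the vertices of a hypergraph is \emph{proper} if every edge receives both colors. Under the hypothesis below, and for $k\ge4$, \cite[Theorem 6]{Eps22a} gives a proper coloring whose complexity bound has the middle term $4em/2^k\approx10.87\,m/2^k$. Theorem \ref{thr:lll} reduces this term too. We do not claim that the result is optimal.

\begin{thr}
Let $J$ be a hypergraph with $n$ vertices and $m$ edges, each of size at least $k\ge3$. Suppose that each edge meets at most $2^{k-1}/e$ edges, itself included. Then $J$ has a proper $2$-coloring $g$ with
$$\K(g)\lel\K(n)+\min\left\{3.922\,\frac m{2^k},\ 0.662\,\frac nk\right\}+\I(J;\ch).$$
\end{thr}

\begin{proof}
In a uniform coloring, an edge is monochromatic with probability at most $p=2^{1-k}$. Let $S\subseteq\BT^n$ be the set of proper colorings. Theorem \ref{thr:lll}, with $D=2^{k-1}/e$ and $\alpha=1/e$, gives
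$$-\log\frac{|S|}{2^n}\le\min\left\{(e\log e)\frac m{2^k},\ \frac nk\log\frac e{e-1}\right\}.$$
We have $-\log\sum_{x\in S}\m(x)\lea\K(n)-\log(|S|/2^n)$, and $S$ is computable from $J$. The result follows from Theorem \ref{thr:el} and Lemma \ref{lmm:cons}.
\end{proof}

\end{document}
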